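# The Complexity of Bilevel Learning of the Total Variation Parameter in Optical Flow and Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel learning chooses the weight of a variational model so that its solution is as close as possible to a ground truth. With one scalar weight and a strongly convex lower level, this is usually treated as a line search. We study its worst-case complexity for isotropic total variation (TV) on a grid of $N$ pixels. The problem is NP-hard already for the denoising of one image, and so is the question whether the optimal weight is positive. For combined local-global optical flow with $5\times5$ windows and a bounded ground truth, it is NP-hard even to distinguish an optimal loss below $2^{-N}$ from one above $1/4$. These results follow from a universality theorem: the upper-level loss can reproduce any ReLU circuit with one input. Conversely, a global optimum can be approximated within a factor $1+\varepsilon$ in time polynomial in $1/\varepsilon$ and in the condition number of the data term. Neither dependence can be made polylogarithmic unless P = NP.

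**Keywords:** Bilevel Optimization, Optical Flow, Total Variation, Parameter Learning, Computational Complexity

## 1 Introduction

The combined local-global (CLG) model [1] estimates optical flow from a windowed least-squares data term $D$ and a regularizer $R$. When a ground-truth flow $w_g$ is available, the weight of the regularizer can be learned from

$$\min_{\alpha\ge0}\ Q(\alpha):=\|w_\alpha-w_g\|^2\quad\text{subject to}\quad w_\alpha=\operatorname*{arg\,min}_w\ D(w)+\alpha R(w).\tag{1.1}$$

We take $R$ to be the isotropic TV. With an identity data matrix, (1.1) is parameter learning for the Rudin–Osher–Fatemi (ROF) model [2], the basic example of bilevel learning in imaging [3, 4].

Most of the theory of such problems concerns existence and local properties. It includes sufficient conditions for a positive optimal parameter [3, 5, 6] and stationarity systems [7]. Kalmoun [8] studies (1.1) for CLG optical flow, proves existence for TV, and derives a sufficient condition for positivity. That paper notes that the condition is not necessary, that uniqueness of the minimizer is not established, and that its parameter searches carry no global guarantee. This raises three questions. What shapes can $Q$ have? Is there an efficient exact test for positivity? Can a global minimizer be computed?

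Liu and Schönlieb [9] show that the denoising loss need not be quasiconvex, and they give a grid search with an additive error bound. Hardness with one upper-level variable is known when the lower-level matrices can be designed freely. Sugishita and Carvalho [10] prove it for bilevel linear programs. Sharma [11] proves it for Lasso validation on an interval bounded away from zero, using the exponentially long paths of Mairal and Yu [12]. That reduction chooses both the training and the validation matrix, and it gives no constant additive gap. In (1.1) the regularizer is fixed by the grid, the data term does not couple different pixels, and the loss is the Euclidean distance. To our knowledge, no hardness result was known for this problem.

We obtain the following results.

- **Shape of the loss.** On a suitable parameter interval, $Q$ can follow any function computed by a ReLU circuit, with polynomially many pixels (Theorem 6 and Corollary 9). In particular, it can have $2^{\Omega(N^{1/3})}$ separated local minimizers.
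- **Exact learning and positivity.** Problem (1.1) is NP-hard for the ROF model (Theorem 11). Deciding whether the optimal parameter is positive is NP-hard for the ROF model and for the stabilized CLG model used in [8] (Theorem 12).
- **Inapproximability for optical flow.** For a CLG data term computed from two frames, it is NP-hard to distinguish $\min Q\le2^{-N}$ from $\min Q\ge1/4$ (Theorem 13).
- **A matching algorithm.** Up to a logarithmic factor, $O(\kappa\sqrt N/\varepsilon)$ lower-level solves give a global $(1+\varepsilon)$-approximation, where $\kappa$ is the condition number of the data term (Theorem 15).

Some ingredients have precedents. Kyng and Zhang [13] showed that the linear systems arising in isotropic TV minimization on general graphs are as hard as arbitrary linear systems. Reading Boolean variables from one real number by a folding map, and evaluating such a map through a geometrically weighted objective, are devices used in [10]. The tent-map circuit appears in [14].

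Section 2 fixes the model. Section 3 constructs instances with a prescribed loss, and Section 4 derives the hardness results. Section 5 gives the algorithm, Section 6 two examples, and Section 7 the limitations.

## 2 Discrete Setting and Problem Formulation

We use the discretization of [8]. Let $\Omega$ be a rectangular grid of $N$ pixels. Unmarked norms are Euclidean, and $\mathbf 1_p$ is the indicator of the pixel $p$. The gradient $\nabla u(p)=(Ku)(p)\in\mathbb R^2$ consists of the forward differences to the next column and the next row, with zero ghost values beyond the last column and row. For a flow $w=(u;v)$, put

$$\mathrm{TV}(u):=\sum_p\|\nabla u(p)\|,\qquad R(w):=\mathrm{TV}(u)+\mathrm{TV}(v).$$

The data term is $D(w)=\frac12w^\top\mathcal Mw-f_{\rm LK}^\top w+\text{const}$, where $\mathcal M$ has one $2\times2$ block for each pixel. We assume

**(A1)** $\quad\mathcal M\succ0$,

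and we write $\|w\|_{\mathcal M}^2:=w^\top\mathcal Mw$. Three classes of instances occur.

A *frame instance* consists of frames $I_1,I_2\in[0,1]^N$ and a ground truth. The derivatives $I_x,I_y$ are central differences of $\frac12(I_1+I_2)$, one-sided at the border, and $I_t=I_2-I_1$. With $\Omega_p$ the $5\times5$ window around $p$, truncated at the border,

$$D(w)=\frac12\sum_p\sum_{q\in\Omega_p}\bigl(I_x(q)u(p)+I_y(q)v(p)+I_t(q)\bigr)^2.\tag{2.1}$$

A *stabilized frame instance* adds $10^{-2}I$ to every block of $\mathcal M$, as in the experiments of [8].

A *weighted denoising instance* has weights $m_p>0$, data $f$ and a ground truth $u_g$. With $\|u\|_m^2:=\sum_pm_pu(p)^2$,

$$u_\alpha=\operatorname*{arg\,min}_u\ \tfrac12\|u-f\|_m^2+\alpha\,\mathrm{TV}(u),\qquad Q(\alpha)=\|u_\alpha-u_g\|^2.$$

This is (1.1) with blocks $m_pI$ and a vanishing second component. The ROF model is the case $m\equiv1$. The map $f\mapsto u_\alpha$ is a proximal map, so it is nonexpansive in $\|\cdot\|_m$. The solution is characterized by

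$$m_p\bigl(f(p)-u_\alpha(p)\bigr)=\alpha(K^\top z)(p),\qquad z(p)\in\partial\|\cdot\|\bigl(\nabla u_\alpha(p)\bigr).\tag{2.2}$$

In particular, $|u_\alpha(p)-f(p)|\le4\alpha/m_p$.

**Lemma 1.** *Assume (A1).*

*(i) $\|u\|\le\mathrm{TV}(u)\le\sqrt{8N}\|u\|$ and $\|w\|\le R(w)\le4\sqrt N\|w\|$.*

*(ii) For $\alpha,\alpha'\ge0$,*

$$\langle\mathcal M(w_\alpha-w_{\alpha'}),w_{\alpha'}\rangle\ge(\alpha'-\alpha)R(w_{\alpha'}),\tag{2.3}$$

$$\|w_\alpha-w_{\alpha'}\|_{\mathcal M}^2\le(\alpha'-\alpha)\bigl(R(w_\alpha)-R(w_{\alpha'})\bigr).\tag{2.4}$$

*Hence $w_\alpha$ is continuous and $R(w_\alpha)$ is nonincreasing.*

*(iii) $w_\alpha=0$ for $\alpha\ge\|f_{\rm LK}\|$.*

*Proof.* (i) The value $|u(p)|$ is at most the sum of the absolute horizontal differences in its row. It is also at most the sum of the absolute vertical differences in its column. Multiplying these bounds and summing over $p$ gives $\|u\|^2\le\mathrm{TV}(u)^2$. The upper bounds follow from $\|K\|^2\le8$.

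(ii) Since $R$ is convex and one-homogeneous, $\langle f_{\rm LK}-\mathcal Mw_\alpha,w\rangle\le\alpha R(w)$ for all $w$, with equality at $w=w_\alpha$. Take $w=w_{\alpha'}$ and subtract from the equality at $\alpha'$. This gives (2.3). Adding (2.3) to the same inequality with $\alpha$ and $\alpha'$ exchanged gives (2.4).

(iii) By (i), $\langle f_{\rm LK},w\rangle\le\alpha R(w)$ for all $w$. ∎

Thus $Q^*:=\min_{\alpha\ge0}Q(\alpha)$ is attained, as shown in [8].

All inputs are rational and written in binary. The ellipsoid method minimizes a convex function over a ball to accuracy $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$ [15, Section 4.3]. By strong convexity, $w_\alpha$ and $Q(\alpha)$ can be evaluated at the same cost.

A *circuit* has one input $t$ and finitely many gates. Each gate is the positive part of a rational affine function of $t$ and the earlier gates. The last gate defines a function $\phi$, which we require to map $[0,1]$ into $[0,1]$. Its Lipschitz constant is at most exponential in a polynomial of the size of the circuit. We put $\phi_{\min}:=\min_{[0,1]}\phi$.

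## 3 Prescribing the Upper-Level Loss

The construction has three stages. Lemma 2 produces a polyhedral cone of images on which TV is linear. Lemma 3 confines the solution path to this cone. Lemmas 4 and 5 choose the cone and the data so that the path evaluates a circuit.

**Lemma 2.** *Let $n\ge4$, let $h^1,\dots,h^r\in\mathbb Q^n$, and let $L\ge0$ be rational. Put*

$$P:=\{\xi\in\mathbb R^n:\ \xi\ge0,\ \langle h^l,\xi\rangle\ge0\text{ for all }l\}.$$

*Consider a grid with columns $0,\dots,n$ and rows $1,\dots,n_y$, where $n_y\ge2n(r+1)+n+5$. There are a field $z$ with $\|z(p)\|\le1$, two pixels $p_1,p_2$ in column $0$ below the first row, and linear maps $U_0$ and*

$$U\xi=U_0\xi+L(\xi_1\mathbf 1_{p_1}+\xi_2\mathbf 1_{p_2})$$

*with the following properties.*

*(a) $\{u:\mathrm{TV}(u)=\langle K^\top z,u\rangle\}=UP$.*

*(b) $(U\xi)(1,j)=\xi_j+\dots+\xi_n$ for $1\le j\le n$. The value of $U_0\xi$ at $p_i$ exceeds its value at the right neighbor of $p_i$ by $\xi_i$.*

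*(c) The entries of $U_0e_j$ lie in $[0,n-j+3]$.*

*(d) On $P$, $\mathrm{TV}(U\xi)=\langle\delta^0,\xi\rangle+\lambda(\xi_1+\xi_2)$, where $1\le\delta^0_j\le2N(n+2)$ and $0\le\lambda\le3L$.*

*Each $z(p)$ is $0$ or $-(1,\theta_p)/\sqrt{1+\theta_p^2}$. The numbers $\theta_p$ and the map $U$ are rational and computable in polynomial time.*

*Proof.* Write a row as $(x_0,\dots,x_n)$, put $x_{n+1}=0$, and call $g_j:=x_j-x_{j+1}$ its *gaps*. A *step* with parameters $\theta_0,\dots,\theta_n$ maps this row to $(x_j-\theta_jg_j)_j$. We assign a step to each row of the grid, which defines $\theta_p$ and the unit vector $z(p)$ at each pixel.

The equality in (a) holds if and only if

$$\nabla u(p)\in\mathbb R_+z(p)\quad\text{for all }p.\tag{3.1}$$

This means that all gaps of $u$ are nonnegative and that the step of each row produces the next row. The last step must produce the zero ghost row.

Let $S_j(\theta)$ be the step with $\theta_j=\theta$ and all other parameters zero. It multiplies $g_j$ by $1-\theta$ and, if $j\ge1$, adds $\theta g_j$ to $g_{j-1}$. For $\theta\ne1$ its inverse is $S_j(-\theta/(1-\theta))$. The *shift* is the step with all parameters equal to $1$. It moves the row one place to the left.

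*Tests.* For $c_1>\dots>c_n>0$, the test of $c$ consists of the steps

$$S_n(c_n/c_{n-1}),\ \dots,\ S_2(c_2/c_1),\ S_1(-c_1),$$

followed by their inverses in reverse order. Suppose the initial gaps $(g_0,\xi)$ are nonnegative. The first $n-1$ steps keep all gaps nonnegative. By downward induction, gap $j$ equals $c_j^{-1}\sum_{i\ge j}c_i\xi_i$ just before $S_j$ is applied. After $S_1(-c_1)$, gap $0$ therefore equals $g_0-\langle c,\xi\rangle$, and the other gaps are nonnegative. We call this the middle row. The inverse steps revisit the earlier rows. Thus the test restores the initial row and imposes exactly the condition $g_0\ge\langle c,\xi\rangle$.

Scale the $h^l$ so that $\|h^l\|_\infty\le1/3$, and let $c^0:=(n,n-1,\dots,1)$. Begin with the test of $c^0$. At the pixel in column $0$ of its middle row, where $\theta_p=0$, replace $z(p)$ by $0$. Condition (3.1) then also forces that gap to vanish, so $g_0=\langle c^0,\xi\rangle$. Continue with the tests of $c^0-h^l$, $l=1,\dots,r$, whose entries are positive and strictly decreasing. They impose $\langle h^l,\xi\rangle\ge0$.

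*Remaining rows.* Apply twice the sequence consisting of a shift, $S_0(-L)$ and the inverse of $S_0(-L)$. After the $i$-th of these two shifts, gap $0$ equals $\xi_i$. The next step raises the entry in column $0$ by $L\xi_i$, and we call the raised pixel $p_i$. Let all further steps be shifts. None of these steps creates a negative gap. There are at least $n+1$ shifts in total, so the last step produces zero.

Let $U\xi$ be the image generated by these steps from a first row with gaps $(\langle c^0,\xi\rangle,\xi)$, and let $U_0$ be this map for $L=0$. This proves (a) and (b).

For (c), the first row of $U_0e_j$ has $x_0=n-j+2$, and its other entries are $0$ or $1$. Steps with parameters in $[0,1]$ form convex combinations. The step $S_1(-c_1)$ raises $x_1=1$ by $c_j\le n-j+4/3$, and inverse steps create no new rows.

For (d), first let $L=0$, and write $g_p(u)$ for the gap of $u$ at $p$. On $P$ we have $\mathrm{TV}(U_0\xi)=\langle\delta^0,\xi\rangle$ with

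$$\delta^0_j:=\sum_p\sqrt{1+\theta_p^2}\ g_p(U_0e_j)\le\mathrm{TV}(U_0e_j)\le2N(n+2).$$

The only terms that can be negative are the gaps $h^l_j\ge-1/3$ in the middle rows of the last $r$ tests. Column $0$ of the first row of each of the $r+1$ tests contributes $c^0_j\ge1$. Hence $\delta^0_j\ge1$.

Raising $p_i$ changes only the TV terms at $p_i$ and at the pixel above it. It adds $\lambda\xi_i$, where

$$\lambda=\sqrt{1+L^2}+\sqrt{(1+L)^2+L^2}-2\in[0,3L].\qquad∎$$

The coefficient $\lambda$ is the same for $p_1$ and $p_2$. These two pixels can therefore move far in opposite directions with almost no change in TV. This will give the constant gap in Theorem 13.

**Lemma 3.** *In the setting of Lemma 2, let rational weights $m>0$, a rational image $\bar f$ and rationals $s_1,\zeta>0$ be given. Define*

$$\hat u_s:=\operatorname*{arg\,min}_{u\in UP}\ \tfrac12\|u-\bar f\|_m^2+s\,\mathrm{TV}(u).$$

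*One can compute in polynomial time a rational $\alpha_0\ge s_1+1$ and rational data $f$ such that $\|u_{\alpha_0+s}-\hat u_s\|\le\zeta$ for all $|s|\le s_1$.*

*Proof.* Put $d:=K^\top z$ and $B(u):=\mathrm{TV}(u)-\langle d,u\rangle\ge0$. Take first $f(p):=\bar f(p)+\alpha_0d(p)/m_p$. At $\alpha=\alpha_0+s$, the lower-level energy equals $F+\alpha B$ up to a constant, where

$$F(u):=\tfrac12\|u-\bar f\|_m^2+s\langle d,u\rangle.$$

By Lemma 2(a), $\hat u_s$ minimizes $F$ on $\{B=0\}$.

In this proof, $C$ denotes computable bounds of polynomial bit length that do not depend on $\alpha_0$ or $s$. Comparison with the zero image gives $\|u_\alpha\|\le C$ and $B(u_\alpha)\le C/\alpha$. For $y=\nabla u_\alpha(p)$,

$$\bigl\|y-\|y\|z(p)\bigr\|^2\le2\|y\|\bigl(\|y\|-\langle z(p),y\rangle\bigr)\le C/\alpha.$$

Condition (3.1) is a rational linear system $Au\le0$, and $u_\alpha$ violates it by at most $C/\sqrt\alpha$. Hoffman's bound [16] states that $\operatorname{dist}(u,\{x:Ax\le0\})\le H_A\|(Au)_+\|$. One may take for $H_A$ the largest value of $1/\sigma_{\min}(A_J)$ over sets $J$ of linearly independent rows, so $H_A\le C$ by Cramer's rule. Hence some $u'\in UP$ satisfies $\|u'-u_\alpha\|\le C/\sqrt\alpha$. Strong convexity of $F+\alpha B$ gives

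$$\tfrac12\|u_\alpha-\hat u_s\|_m^2\le F(\hat u_s)-F(u_\alpha)\le F(u')-F(u_\alpha)\le C/\sqrt\alpha.$$

An $\alpha_0$ of polynomial bit length therefore gives $\|u_\alpha-\hat u_s\|\le\zeta/2$. Finally, round $f$ to a rational image. By nonexpansiveness, polynomially many bits change every $u_\alpha$ by at most $\zeta/2$. ∎

We now encode a circuit $\phi$ with $k_0$ gates. Let $\omega>0$ be a small rational. For $a\in\mathbb R^2_+$, put $|a|:=a_1+a_2$ and

$$\tau(a):=\max\Bigl\{0,\ 1-\frac{\min(a_1,a_2)}{\omega|a|}\Bigr\}\in[0,1],\qquad\tau(0):=0.$$

Two gates without constant terms compute $|a|\tau(a)$. Feed this value into the circuit and replace each constant term $c$ by $c|a|$. We obtain linear forms $\ell_i$ and gates

$$Y_i(a)=\max\{0,\ell_i(a,Y_1(a),\dots,Y_{i-1}(a))\}\quad(1\le i\le k),\qquad Y_k(a)=|a|\,\phi(\tau(a)).$$

Let $W$ bound the absolute values of the coefficients of the $\ell_i$.

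Put $n:=k+3$, and name the coordinates

$$\xi=(y_k,\ y',\ y_1,\dots,y_{k-1},\ a_1,a_2).$$

For a rational $\eta>0$ chosen below, let $P$ be the cone defined by

$$\xi\ge0,\qquad y_i\ge\ell_i(\eta a,y_1,\dots,y_{i-1})\quad(1\le i\le k),\qquad y_k+y'=\eta|a|.\tag{3.2}$$

Let $\Xi(a)$ be the point with last coordinates $a$, with $y_i=\eta Y_i(a)$ and with $y'=\eta(|a|-Y_k(a))$. It lies in $P$ because $\phi\le1$. We also write

$$[a]:=(0,\dots,0,a_1,a_2),\qquad\Lambda(\xi):=\sum_{i=1}^k(2W+1)^{k-i}y_i.$$

**Lemma 4.** *If $\xi\in P$ has last coordinates $a$, then $\Lambda(\xi)-\Lambda(\Xi(a))\ge\frac12\|\xi-\Xi(a)\|$.*

*Proof.* Let $\epsilon_i:=y_i-\eta Y_i(a)$. By (3.2), $\epsilon_i\ge-W\sum_{j<i}|\epsilon_j|$, and hence $\epsilon_i\ge|\epsilon_i|-2W\sum_{j<i}|\epsilon_j|$. Multiply by $(2W+1)^{k-i}$ and sum over $i$. The coefficient of each $|\epsilon_j|$ on the right is $1$. Finally, $\|\xi-\Xi(a)\|\le2\sum_j|\epsilon_j|$. ∎

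Apply Lemma 2 to $P$. By adding unused gates and extra rows, we make both side lengths of the grid multiples of $5$. The grid depends only on $k_0$, and $N=O(k_0^3)$. We treat two cases together.

- **Case A:** $L=0$, and all weights lie in $[1,225]$.
- **Case B:** $L=1/\eta$, the weights in column $0$ lie in $(0,\eta^2]$, and all others lie in $[1,225]$.

On $P$ we have $\xi_1+\xi_2=\eta|a|$. Hence $\mathrm{TV}(U\xi)=\langle\delta,\xi\rangle$ there, with $\delta:=\delta^0+\lambda\eta[(1,1)]$ and $\lambda\eta\le3$. By Lemma 2(b)–(d), there is an integer $\Gamma\ge10$, polynomial in $N$ and depending on nothing else, such that in both cases

$$\tfrac12\|\xi\|\le\|U\xi\|_m\le\Gamma\|\xi\|,\qquad\|U_0\xi\|\le\Gamma\|\xi\|,\qquad\delta_j\ge1,\qquad\|\delta\|\le\Gamma\tag{3.3}$$

for all $\xi\in\mathbb R^n$. The first lower bound uses only the pixels $(1,1),\dots,(1,n)$ and also holds without weights.

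We fix the constants in the following order. Take $\omega\le\Gamma^{-6}$. Compute $H\ge1$, of polynomial bit length and independent of $\eta$, such that

$$\|\Xi(a)-[a]\|+\Lambda(\Xi(a))\le\eta H|a|\qquad(a\ge0).\tag{3.4}$$

Then set

$$s_0:=5\Gamma^2,\qquad\Theta:=5\Gamma^7,\qquad\eta:=\frac{\omega^4}{16\,\Theta\,\Gamma^5H}.$$

None of these numbers depends on the weights.

Given the weights, define the symmetric $2\times2$ matrix $G$ by $a^\top Ga=\|U[a]\|_m^2$, so that $\frac14I\preceq G\preceq\Gamma^2I$. Let $\delta_a$ consist of the last two entries of $\delta$, and put $\nu:=G^{-1}\delta_a$. Then $\|\nu\|\le4\Gamma$ and

$$\langle\delta_a,\nu\rangle\ge\Gamma^{-2}\|\delta_a\|^2\ge\Gamma^{-2}\|\delta_a\|_1.$$

Some entry of $\nu$ is therefore at least $\Gamma^{-2}$, and an approximate computation finds one that is at least $\frac12\Gamma^{-2}$. Since $\tau$ is symmetric, we may assume that it is $\nu_1$. Put

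$$\bar a:=(\omega,1-\omega),\qquad\bar\xi:=[\bar a],\qquad\beta:=\omega/\nu_1\le2\Gamma^2\omega.$$

For $s\in\mathbb R$, let $\xi^s$ be the minimizer on $P$ of

$$F_s:=\Phi_s+\Theta\Lambda,\qquad\Phi_s(\xi):=\tfrac12\|U(\xi-\bar\xi)\|_m^2+s\langle\delta,\xi\rangle,$$

and let $a^s$ be its last two coordinates.

**Lemma 5.** *In both cases the following hold.*

*(i) If $s\ge s_0$, then $\xi^s=0$. If $s\le-s_0$, then $\|\xi^s-\bar\xi\|\ge(|s|-1)/(2\Gamma^2)\ge2$.*

*(ii) If $s\ge-s_0$, then $\xi^s=\Xi(a^s)$.*

*(iii) If $s=\beta t$ with $t\in[0,1]$, then each of $\|\xi^s-\bar\xi\|$, $\bigl||a^s|-1\bigr|$ and $|\tau(a^s)-t|$ is at most $\Gamma^5\omega$.*

*Proof.* (i) On $P$ we have $\Lambda\ge0$ and $\langle\delta,\xi\rangle\ge\|\xi\|$. For $s\ge s_0$, this gives $F_s(\xi)-F_s(0)\ge(s-\Gamma^2)\|\xi\|$, so $\xi^s=0$.

For $s<0$, use the direction $\xi':=\Xi(\bar a)\in P$. It satisfies $\|\xi'\|\le2$, $\langle\delta,\xi'\rangle\ge1$ and $\Theta\Lambda(\xi')\le1$. Since $P$ is a convex cone,

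$$0\le\langle\nabla F_s(\xi^s),\xi'\rangle\le2\Gamma^2\|\xi^s-\bar\xi\|-|s|+1.$$

(ii) By (i) we may assume $|s|\le s_0$. From $F_s(\xi^s)\le F_s(0)$ we get

$$\tfrac18\|\xi^s\|^2\le(\Gamma^2+5\Gamma^3)\|\xi^s\|,$$

so $\|\xi^s\|\le\frac12\Gamma^5$. By (3.4), $\|\Xi(a^s)\|\le\Gamma^5$. On the ball of radius $\Gamma^5$ we have $\|\nabla\Phi_s\|\le2\Gamma^7$. Lemma 4 gives

$$0\ge F_s(\xi^s)-F_s(\Xi(a^s))\ge(\Theta/2-2\Gamma^7)\,\|\xi^s-\Xi(a^s)\|,$$

and the factor on the right is positive.

(iii) Here $0\le s\le s_0$. The function $a\mapsto\Phi_s([a])$ has Hessian $G$ and unconstrained minimizer $\tilde a=\bar a-s\nu$. We have $\tilde a_1=\omega(1-t)$ and $\|\tilde a-\bar a\|\le8\Gamma^3\omega$, so $\tilde a\ge0$. For $a\ge0$ with $\|a\|\le\frac12\Gamma^5$, (3.4) gives

$$|F_s(\Xi(a))-\Phi_s([a])|\le\Theta\eta H|a|\le\omega^4/16.$$

Since $F_s(\Xi(a^s))\le F_s(\Xi(\tilde a))$, it follows that

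$$\tfrac18\|a^s-\tilde a\|^2\le\Phi_s([a^s])-\Phi_s([\tilde a])\le\omega^4/8.$$

Thus $\|a^s-\tilde a\|\le\omega^2$. Consequently $\|\xi^s-\bar\xi\|\le10\Gamma^3\omega$ and $\bigl||a^s|-1\bigr|\le13\Gamma^3\omega$. The smaller entry of $a^s$ is $a^s_1$, and $|a^s_1/\omega-(1-t)|\le\omega$. Hence $|\tau(a^s)-t|\le15\Gamma^3\omega$. ∎

**Theorem 6.** *Let $\phi$ be a circuit with $k_0$ gates, and let $\varepsilon\in(0,1)$ be rational. There is a grid with $N=O(k_0^3)$ pixels, depending only on $k_0$ and with side lengths divisible by $5$, on which the following constructions take polynomial time.*

*(A) For any rational weights in $[1,225]$, one can compute $f$, $u_g$ and $q_0\ge0$ such that, for some $\alpha_0>1$ and $\beta>0$,*

$$|Q(\alpha_0+\beta t)-q_0-\phi(t)|\le\varepsilon\quad(0\le t\le1),\qquad Q^*\ge q_0+\tfrac12\phi_{\min}-\varepsilon.\tag{3.5}$$

*(B) One can compute $\eta\in(0,1)$ and then, for any rational weights as in Case B, images $f$ and $u_g$ with $\|u_g\|_\infty\le5$ such that, for some $\alpha_0>1$ and $\beta>0$,*

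$$|Q(\alpha_0+\beta t)-2\phi(t)^2|\le\varepsilon\quad(0\le t\le1),\qquad Q^*\ge\tfrac13\phi_{\min}^2-\varepsilon.\tag{3.6}$$

*In both parts, with $q_0:=0$ in (B), every $\alpha\in[0,1]$ satisfies*

$$\mathrm{TV}(u_\alpha)\ge Z:=4\sqrt N\bigl(\|u_g\|+\sqrt{q_0+1}\bigr),\qquad Q(\alpha)\ge q_0+1.\tag{3.7}$$

*Proof.* We first prove the corresponding bounds for $\widehat Q(s):=\|U\xi^s-u_g\|^2$. For $s\ge-s_0$, abbreviate $c:=|a^s|$ and $\varphi:=\phi(\tau(a^s))$.

*Part (A).* Put

$$u_g:=U\bar\xi-\frac{\mathbf 1_{(1,1)}-\mathbf 1_{(1,2)}}{2\eta},\qquad q_0:=\frac1{2\eta^2}.$$

By Lemma 2(b),

$$\widehat Q(s)=q_0+\|U(\xi^s-\bar\xi)\|^2+\xi^s_1/\eta.$$

For $s\le-s_0$, this is at least $q_0+1$, by Lemma 5(i) and $\xi^s_1\ge0$. For $s\ge-s_0$, the last term is $c\varphi$, and $U(\xi^s-\bar\xi)$ equals $c-1$ at the pixel $(1,n-1)$. Hence

$$\widehat Q(s)-q_0\ge\tfrac12(c-1)^2+c\,\phi_{\min}\ge\tfrac12\phi_{\min}.\tag{3.8}$$

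*Part (B).* Put $u_g:=U_0\bar\xi+\mathbf 1_{p_2}$. Lemma 2(c) gives $\|u_g\|_\infty\le5$. For $s\le-s_0$, the first row alone gives $\widehat Q(s)\ge1$. For $s\ge-s_0$,

$$U\xi^s-u_g=U_0(\xi^s-\bar\xi)+c\varphi\,\mathbf 1_{p_1}+(c-1-c\varphi)\,\mathbf 1_{p_2}.$$

This residual equals $c-1$ at $(1,n-1)$. Its value at $p_1$ exceeds its value at the right neighbor by at least $c\varphi$. Therefore

$$\widehat Q(s)\ge(c-1)^2+\tfrac12c^2\phi_{\min}^2\ge\tfrac13\phi_{\min}^2.$$

In both parts, Lemma 5(iii) and the displayed formulas show that $\widehat Q(\beta t)$ differs from its target in (3.5) or (3.6) by $O\bigl(\Gamma^6(1+\operatorname{Lip}\phi)\,\omega\bigr)$, with an absolute constant. We choose $\omega$ so that this error is at most $\varepsilon/2$.

*Passage to the true path.* By Lemma 2(b), there is a rational image $\psi$ with $\langle\psi,U\xi\rangle=\Lambda(\xi)$. Put $\bar f(p):=(U\bar\xi)(p)-\Theta\psi(p)/m_p$. Then $\hat u_s=U\xi^s$ in Lemma 3. By Lemma 5(i), we can choose $s_1\ge s_0$ of polynomial bit length with

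$$\mathrm{TV}(\hat u_{-s_1})\ge\|\xi^{-s_1}\|\ge Z+1.$$

Apply Lemma 3 with a tolerance $\zeta\le1/\sqrt{8N}$. There are three ranges of $\alpha$.

- If $|\alpha-\alpha_0|\le s_1$, then $u_\alpha$ is within $\zeta$ of $\hat u_{\alpha-\alpha_0}$.
- If $\alpha\ge\alpha_0+s_1$, then $\hat u_{\alpha-\alpha_0}=0$, and Lemma 1 gives $\|u_\alpha\|\le\mathrm{TV}(u_{\alpha_0+s_1})\le\sqrt{8N}\zeta$.
- If $\alpha\le\alpha_0-s_1$, then $\mathrm{TV}(u_\alpha)\ge\mathrm{TV}(u_{\alpha_0-s_1})\ge Z$. Lemma 1(i) gives $Q(\alpha)\ge q_0+1$. This range contains $[0,1]$.

On the first two ranges, $\widehat Q$ has an upper bound of polynomial bit length that does not depend on $\zeta$. A tolerance of polynomial bit length therefore gives $|Q(\alpha)-\widehat Q(\alpha-\alpha_0)|\le\varepsilon/2$ there. This proves all claims. ∎

The usual discretization of the ROF model [17] has Neumann differences, which are set to zero across the last column and row.

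**Corollary 7.** *For $m\equiv1$, conclusion (3.5) also holds with Neumann differences, on a grid with one more row and column.*

*Proof.* Turn the ghost row and column into pixels, and extend $z$ and $U\xi$ by zero. Condition (3.1) forces a common value on the new pixels, so the set in Lemma 2(a) becomes $UP+\mathbb R\mathbf 1$. Work in the space $X$ of images with mean zero, and replace $U\xi$ by its projection onto $X$.

The coordinates of $\xi$ are still differences of adjacent pixels in the first row. Hence (3.3) holds, and $\psi$ can be taken in $X$. Since $K^\top z\in X$, the data $f$ lie in $X$, and we round them within $X$. Then every $u_\alpha$ lies in $X$.

Two estimates change. The number $c-1$ is now the difference of two entries of $U(\xi^s-\bar\xi)$, which still gives (3.8). The bound $\|u\|\le\mathrm{TV}(u)$ is replaced by $\|u\|\le\sqrt{2N}\,\mathrm{TV}(u)$ on $X$, which affects only the choice of $\zeta$. ∎

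To obtain such instances from frames, we invert the window sum $(\Sigma x)(p):=\sum_{q\in\Omega_p}x(q)$.

**Lemma 8.** *If each side length of the grid is at least $5$ and congruent to $0$ or $1$ modulo $5$, then $\Sigma$ is invertible.*

*Proof.* The operator is a Kronecker product, so it suffices to treat one dimension, of length $l$. Suppose that all window sums of $(x_1,\dots,x_l)$ vanish, and put $x_{-1}=x_0=x_{l+1}=x_{l+2}=0$. Subtracting consecutive sums shows that the extended sequence has period $5$. The four added indices lie in different residue classes. Since a full period sums to zero, the fifth class vanishes too. ∎

**Corollary 9.** *Given $\phi$ and $\varepsilon$, one can compute in polynomial time a frame instance on the grid of Theorem 6 that satisfies (A1), has $\|w_g\|_\infty\le5$, and satisfies (3.6) for some $\alpha_0,\beta>0$.*

*Proof.* Take $\eta$ from Theorem 6(B). For a rational $\vartheta>0$ chosen below, define the mean frame

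$$\bar I(i,j):=\tfrac\eta5\,j+2\max(0,j-3)+\vartheta i^2.$$

Then $I_x$ equals $\eta/5$ in columns $0,1,2$ and lies in $[1,3]$ elsewhere. The weights $m:=\Sigma(I_x^2)$ are as in Case B. Along a column, $I_x$ is a positive constant and $I_y$ is strictly increasing. Every window thus contains two linearly independent gradients, and (A1) holds.

Take $f$ and $u_g$ from Theorem 6(B), and put $w_g:=(u_g;0)$. By Lemma 8, we can solve $\Sigma(I_xI_t)=-mf$ for $I_t$, where products are taken pixelwise. Set $I_1:=\bar I-\frac12I_t$ and $I_2:=\bar I+\frac12I_t$. The quantities $m$, $f$ and $I_t$ do not depend on $\vartheta$.

By (2.1), $D(u;0)=\frac12\|u-f\|_m^2+\text{const}$, and $\nabla_vD(u;0)$ is $\vartheta$ times a fixed affine function of $u$. Since $\|u_\alpha\|_m\le\|f\|_m$, a $\vartheta$ of polynomial bit length gives $\|\nabla_vD(u_\alpha;0)\|\le1$ for all $\alpha$. By Lemma 1(i), $\partial\mathrm{TV}(0)$ contains the unit ball. Hence $w_\alpha=(u_\alpha;0)$ for every $\alpha\ge1$.

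For $\alpha<1$, monotonicity and (3.7) give $4\sqrt N\|w_\alpha\|\ge R(w_1)\ge Z$, so $Q(\alpha)\ge1$. This proves (3.6).

Finally, map both frames into $[0,1]$ by one increasing affine change of intensity. This multiplies $D$ by a positive constant and only rescales $\alpha$. ∎

## 4 Hardness of Parameter Learning

All reductions start from the satisfiability problem for formulas in conjunctive normal form.

**Lemma 10.** *From such a formula one can compute in polynomial time a circuit $\phi$ with $\phi_{\min}=0$ if the formula is satisfiable, and $\phi\equiv1$ on $[0,1]$ otherwise.*

*Proof.* Let the variables be $x_1,\dots,x_V$. With the tent map $T(t):=1-|2t-1|$, put $t_1:=t$ and $t_{i+1}:=T(t_i)$. Give the literal $x_i$ the value $t_i-\frac12$ and its negation the value $\frac12-t_i$. Let $\chi(t)$ be the minimum over the clauses of the largest literal value in the clause. Define

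$$\phi(t):=\max\bigl\{0,\ 1-2^{V+1}\max\{0,\chi(t)\}\bigr\}.$$

Each absolute value, and each maximum or minimum of two numbers, takes one gate.

If $\chi(t)>0$, then setting $x_i$ true exactly when $t_i>\frac12$ satisfies the formula. Thus $\phi\equiv1$ for an unsatisfiable formula.

Given a satisfying assignment, put $t_{V+1}:=\frac12$. Going backward, put $t_i:=1-t_{i+1}/2$ if $x_i$ is true and $t_i:=t_{i+1}/2$ otherwise. Then $t_i$ is an odd multiple of $2^{-(V+2-i)}$ and lies on the required side of $\frac12$. Hence $\chi(t_1)\ge2^{-V-1}$ and $\phi(t_1)=0$. ∎

**Theorem 11.** *For the ROF model, with zero ghost values or with Neumann differences, it is NP-hard to decide from $f$, $u_g$ and $q$ whether $Q^*\le q$.*

*Proof.* Apply Theorem 6(A) or Corollary 7 to the circuit of Lemma 10, with $\varepsilon=\frac18$, and put $q:=q_0+\frac14$. A satisfiable formula gives $Q^*\le q-\frac18$. An unsatisfiable formula gives $Q^*\ge q+\frac18$. ∎

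**Theorem 12.** *For the ROF model with zero ghost values, and also for stabilized frame instances, it is NP-hard to distinguish the following two cases:*

*(a) every optimal parameter is positive;*

*(b) $\alpha=0$ is the only optimal parameter.*

*Proof.* Let $\Omega$ be the grid of Theorem 6 for the circuit of Lemma 10. Let $\Omega'$ have one more row and column, $N'$ pixels, and lower right corner $p_*$. Fix any rational weights in $[1,225]$ on $\Omega'$, and write $m_*:=m_{p_*}$.

With the restricted weights, construct $f$, $u_g$ and $q$ on $\Omega$ as in Theorem 11. By (3.7), the rational number $\Delta:=Q(0)-q$ is positive. Extend $f$ and $u_g$ by zero, except that at $p_*$ they take the values

$$\sigma\qquad\text{and}\qquad\gamma:=\frac\Delta{2\sigma}+\frac\sigma2,$$

respectively. Choose the rational $\sigma\in(0,1/225]$ so small that $\gamma-\sigma>900\sqrt{N'Q(0)}$. Denote the new solution and loss by $\tilde u_\alpha$ and $\widetilde Q$. Then

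$$\widetilde Q(0)=Q(0)+(\gamma-\sigma)^2=q+\gamma^2.\tag{4.1}$$

We claim that if $\alpha>0$ and the datum at $p_*$ is any $\sigma'\in[0,\alpha/m_*]$, then the solution on $\Omega'$ is $u_\alpha$ extended by zero. Extend the dual field of (2.2) as follows.

- In the new column, let $z(p)$ have the first component of its left neighbor and second component $0$.
- In the new row, let $z(p)$ have first component $0$ and the second component of its upper neighbor.
- At the corner, put instead $z(p_*):=(-m_*\sigma'/\alpha,0)$.

These vectors have norm at most $1$, and the extended image has zero gradient at the new pixels. Moreover, $K^\top z$ vanishes at the new pixels other than $p_*$ and equals $m_*\sigma'/\alpha$ there. So (2.2) holds, which proves the claim. In particular,

$$\widetilde Q(\alpha)=Q(\alpha)+\gamma^2\qquad(\alpha\ge m_*\sigma).\tag{4.2}$$

For $0<\alpha<m_*\sigma$, compare with the datum $\sigma'=\alpha/m_*$. Nonexpansiveness gives $|\tilde u_\alpha(p_*)|\le\sigma-\alpha/m_*$. Every other pixel differs from its datum by at most $4\alpha$. Therefore

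$$\widetilde Q(\alpha)-\widetilde Q(0)\ge\frac{2(\gamma-\sigma)}{225}\,\alpha-8\alpha\sqrt{N'Q(0)}>0.\tag{4.3}$$

If the formula is satisfiable, some $\alpha>1\ge m_*\sigma$ has $Q(\alpha)<q$, and (4.1)–(4.2) give (a). Otherwise $Q>q$ everywhere, and (4.1)–(4.3) give (b). Taking $m\equiv1$ proves the statement for the ROF model.

For stabilized frame instances, let $\Omega'$ have $n_x$ columns. Put $c:=1/(4n_x)$ and use the mean frame $\bar I(i,j):=\frac14+cj$. Then $I_x=c$, $I_y=0$ and $v_\alpha=0$. After multiplication by $100$, the problem for $u$ is weighted denoising with weights

$$m_p=1+100c^2|\Omega_p|\in[1,225]$$

and data $f(p)=-100c\,(\Sigma I_t)(p)/m_p$. Carry out the construction above with these weights. Multiplying $f$ and $u_g$ by a common positive factor only rescales $\alpha$ and $Q$. By Lemma 8, we can thus realize the instance with $\|I_t\|_\infty\le\frac12$. The frames $\bar I\mp\frac12I_t$ lie in $[0,1]^{N'}$, and we take $w_g=(u_g;0)$. ∎

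Unless P = NP, no condition for positivity can therefore be necessary, sufficient and checkable in polynomial time. Verifying that a given parameter is globally optimal is coNP-hard. By (4.3), this remains true when the parameter is known to be a strict local minimizer.

**Theorem 13.** *For frame instances that satisfy (A1) and $\|w_g\|_\infty\le5$, it is NP-hard to distinguish $Q^*\le2^{-N}$ from $Q^*\ge\frac14$. Unless P = NP, no polynomial-time algorithm always returns a parameter with $Q(\alpha)\le2^{N/2}Q^*+\frac18$.*

*Proof.* The grid depends only on the number of gates, so we may apply Corollary 9 to the circuit of Lemma 10 with $\varepsilon=2^{-N}$. By (3.6), $Q^*\le2^{-N}$ for a satisfiable formula and $Q^*\ge\frac13-2^{-N}\ge\frac14$ otherwise. In the first case the supposed algorithm returns a parameter with loss below $\frac15$. Evaluating that loss decides satisfiability. ∎

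**Remark 1.** For the quadratic regularizer of [8], Cramer's rule shows that $Q$ is a rational function of degree $O(N)$. Unless it is constant, it has $O(N)$ critical points. Univariate root isolation decides in polynomial time whether $Q(\alpha)<Q(0)$ for some $\alpha>0$; see [11] for the analogous tractability of ridge regression. The two CLG models thus differ in complexity unless P = NP.

## 5 Approximation with a Global Guarantee

This section applies to every instance that satisfies (A1). Let $\kappa$ be the condition number of $\mathcal M$. Scaling the data term only rescales $\alpha$. After such a scaling, and after replacing $\kappa$ by a rational number that is larger by at most a constant factor, we may assume $\kappa^{-1}I\preceq\mathcal M\preceq I$. Let $\alpha_e$ be the smallest parameter with $w_\alpha=0$, and put $\mu:=4\kappa\lceil\sqrt N\rceil$.

Monotonicity and continuity of solution paths for one-homogeneous regularizers are well studied [18]. A relative error bound needs a two-sided estimate of the speed of the path.

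**Lemma 14.** *For $0\le\alpha\le\alpha'$ we have $\|w_\alpha-w_{\alpha'}\|\le\mu(\alpha'-\alpha)$. If also $\alpha'\le\alpha_e$, then*

$$\|w_\alpha\|_{\mathcal M}-\|w_{\alpha'}\|_{\mathcal M}\ge\alpha'-\alpha.$$

*Proof.* By (2.4) and Lemma 1(i),

$$\kappa^{-1}\|w_\alpha-w_{\alpha'}\|^2\le4\sqrt N(\alpha'-\alpha)\|w_\alpha-w_{\alpha'}\|.$$

For the second claim, (2.3), the Cauchy–Schwarz inequality and $R(w)\ge\|w\|_{\mathcal M}$ give

$$\bigl(\|w_\alpha\|_{\mathcal M}-\|w_{\alpha'}\|_{\mathcal M}\bigr)\|w_{\alpha'}\|_{\mathcal M}\ge(\alpha'-\alpha)\|w_{\alpha'}\|_{\mathcal M}.$$

Divide by $\|w_{\alpha'}\|_{\mathcal M}$ if $\alpha'<\alpha_e$, and use continuity at $\alpha_e$. ∎

**Theorem 15.** *Assume (A1), and let $\varepsilon,\zeta\in(0,1]$ be rational. One can compute $\hat\alpha\ge0$ with*

$$\sqrt{Q(\hat\alpha)}\le(1+\varepsilon)\sqrt{Q^*}+\zeta$$

*from $O\bigl(\kappa\sqrt N\,\varepsilon^{-1}\log(\mu\bar\alpha/\zeta)\bigr)$ approximate lower-level solves, where $\bar\alpha:=1+\|f_{\rm LK}\|_1$. The running time is polynomial in the input size, $\kappa$, $1/\varepsilon$ and $\log(1/\zeta)$.*

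*Proof.* Let $\alpha^*\le\alpha_e$ be optimal. Put $e^*:=\sqrt{Q^*}$, $\zeta_1:=\zeta/(\mu+3)$ and

$$\rho(\alpha):=\|w_\alpha\|_{\mathcal M}-\|w_g\|_{\mathcal M},$$

so that $|\rho(\alpha^*)|\le e^*$.

Starting from $[0,\bar\alpha]$, bisect an interval $[\alpha_-,\alpha_+]$. We maintain that $\rho(\alpha_+)<\zeta_1$, and that either $\alpha_-=0$ or $\rho(\alpha_-)>0$. Evaluating $\rho$ at the midpoint to accuracy $\zeta_1/4$ certifies at least one of the two inequalities. Stop when $\alpha_+-\alpha_-\le\zeta_1$.

If $\alpha^*>\alpha_+$, Lemma 14 gives $\alpha^*-\alpha_+\le\rho(\alpha_+)-\rho(\alpha^*)\le\zeta_1+e^*$. If $\alpha^*<\alpha_-$, then $w_{\alpha_-}\ne0$, and the lemma gives $\alpha_--\alpha^*\le e^*$. In all cases,

$$|\alpha^*-\alpha_+|\le e^*+\zeta_1.$$

As candidates, take $\alpha_+$ and all points $\alpha_+\pm\zeta_1(1+\varepsilon/\mu)^j$, $j\ge0$, that lie in $[0,\bar\alpha]$. One candidate is within $\zeta_1+(\varepsilon/\mu)|\alpha^*-\alpha_+|$ of $\alpha^*$. By Lemma 14, its value of $\sqrt Q$ is at most $(1+\varepsilon)e^*+(\mu+1)\zeta_1$. Evaluate $\sqrt Q$ at every candidate to accuracy $\zeta_1$ and return the best one. This loses at most a further $2\zeta_1$. ∎

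**Remark 2.** Unless P = NP, the running time in Theorem 15 cannot be made polynomial in $\log(1/\varepsilon)$, even for $\kappa=1$, by the gap in the proof of Theorem 11. It cannot be made polynomial in $\log\kappa$, even for $\varepsilon=1$, by Theorem 13. Stabilized frame instances have condition number at most $5001$. The stabilization used in [8] therefore makes global approximation tractable, although exact positivity remains NP-hard.

## 6 Illustrative Examples

**Example 1.** Let $h:[0,1]\to[0,2]$ be continuous. Approximate $\sqrt{h/2}$ uniformly by a rational piecewise linear function with values in $[0,1]$. Such a function is computed by a circuit. Corollary 9 gives two frames and a bounded ground truth for which $t\mapsto Q(\alpha_0+\beta t)$ is as close to $h$ as desired.

**Example 2.** Let $\phi$ be the $j$-th iterate of the tent map, which needs $O(j)$ gates. It equals $0$ at the even multiples of $2^{-j}$ and $1$ at the odd multiples. Apply Theorem 6(A) with $m\equiv1$ and $\varepsilon=\frac14$. Between any two consecutive odd multiples, $t\mapsto Q(\alpha_0+\beta t)$ has an interior minimum that is strictly below both endpoint values. The ROF loss on $N=O(j^3)$ pixels thus has at least $2^{j-1}-1$ separated local minimizers.

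Corollary 9 gives the same number for a frame instance. There each of these minimizers has loss at most $\varepsilon$, which can be arbitrarily small, and any two are separated by a parameter with loss at least $2-\varepsilon$.

## 7 Limitations and Conclusion

### 7.1 Limitations

The hardness results concern the worst case. The constructed pixel values need polynomially many bits, and the oscillations of $Q$ occur on a very short parameter interval. The frames do not model a natural scene, and their unregularized flow can be very large. We do not prove hardness for images of fixed bit depth or under random noise.

In Theorems 11 and 12, the gap between the two cases is small relative to the loss. Theorem 15 shows that this is unavoidable for well-conditioned data terms unless P = NP.

Lemma 2 relies on the Euclidean norm of the discrete gradient, so the proofs do not cover anisotropic TV. We do not claim membership in NP, and the exponent $1/3$ in the number of local minimizers is not optimized.

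### 7.2 Conclusion

A single TV weight is enough to make bilevel learning NP-hard, even with the identity as data matrix. The same holds for the question whether regularization helps at all. The sufficient conditions for positivity in the literature therefore cannot be completed to an efficient characterization unless P = NP.

Approximability is governed by the local structure tensors. When the data matrix they form has polynomially bounded condition number, a bisection followed by a geometric grid search gives a global guarantee in polynomial time. When nearly textureless regions are allowed, it is NP-hard to distinguish almost exact recovery of the flow from a constant error.
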